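\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Functions with Compressible Gradients Are Uniformly Close to Functions of Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive gradient estimation assumes that at each point only a few partial derivatives are large, and allows these to change from point to point. We prove that this local assumption forces a global structure. A continuously differentiable function on $[0,1]^n$ with such a gradient is close, in the supremum norm, to a function of one fixed set of variables whose number does not depend on $n$. We determine exactly which constraints on the gradient have this effect. If the $i$th largest partial derivative is everywhere at most $i^{-1/p}$, with $0<p<1$, then accuracy $\eps$ takes $\exp(\Theta(\eps^{-p/(1-p)}))$ variables in the worst case. As applications, suitable variables can be found by simultaneous perturbation from $O(\log n)$ noisy evaluations, a global minimum can be approximated with a number of evaluations independent of $n$, and the whole function can be recovered uniformly from $O(\log n)$ random samples.

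\medskip\noindent
{\it Keywords:} Compressible gradients; Dimension reduction; Junta theorems; Gradient outer product matrix; Global optimization.
\end{abstract}

\section{Introduction}

When a function of many variables is expensive to evaluate, it is common to assume that its gradient is nearly sparse. Borkar, Dwaracherla and Sahasrabudhe \cite{BDS} used this assumption to estimate gradients by simultaneous perturbation \cite{Spall} and compressive sensing, with applications to manifold learning and optimization. Related assumptions underlie the methods of Wang et al.\ \cite{Wang}, Cai et al.\ \cite{ZORO}, and Qiu and Tong \cite{GraCe}. In these works the large entries of $\nabla f(x)$ may move with $x$. The resulting guarantees for optimization are local, or else they require convexity. Global guarantees, such as those of \cite{DPW} for approximation and \cite{Cartis} for optimization, start from the hypothesis that one small set of variables or directions serves on the whole domain.

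The motivation given in \cite{BDS} for sparse gradients is a theorem of Austin \cite{Austin}, a continuous counterpart of Friedgut's junta theorem \cite{Friedgut}. It says that if $\|\nabla f\|_1\le1$ on $[0,1]^n$, then $f$ is within $\eps$ in $L^1$ of a function of boundedly many variables, with a bound depending only on $\eps$. (See \cite{BEFKS,Bouyrie} for related quantitative results, also in integral norms.) An approximation in $L^1$ says nothing about the minimum of $f$, or about its values along the path of an algorithm. Austin pointed out that his theorem fails in the supremum norm. His counterexample, $\max_i x_i$, even has a gradient with a single nonzero entry almost everywhere.

We show that a uniform theorem nevertheless holds once the gradient is continuous and compressible at every point. To each $C^1$ function we attach an effective dimension $D$, computed only from the sizes of the entries of its gradients. The function is then uniformly close to a function of at most $8^D$ variables, and it is close to its maximum on a set of volume at least $2^{-D}$. This leads to a complete answer to the question of when Austin's theorem holds uniformly:
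\begin{quote}
An $l_1$-bounded constraint on the gradient makes all $C^1$ functions uniformly close to functions of boundedly many variables if and only if it does so for linear functions.
\end{quote}
For approximately $s$-sparse gradients and for power-law decay, we find the number of variables up to a constant factor in the exponent. These results need no convexity, no bound on the Hessian and no modulus of continuity for $\nabla f$.

The proof has two ingredients. The first is that, from any point, one can nearly reach the maximum of $f$ by changing a few coordinates. We prove this by penalized maximization, a device familiar from viscosity solutions \cite{CL}. The second compares the volumes of two kinds of neighborhoods of a set, by an induction over coordinates in the manner of Talagrand \cite{Tal}. The final count follows a pattern due to Simon \cite{Simon} and Nisan and Szegedy \cite{NS} for Boolean functions: each variable that matters has a definite influence, and the total influence is bounded. A qualitative relative of our result is H\'ajek's theorem \cite{Hajek} that a uniformly smooth function on $c_0$ has a locally compact derivative. That theorem gives no bound over a class of functions.

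The two ingredients are developed in sections~\ref{moves} and~\ref{volume}. The main result is in section~\ref{main}, and section~\ref{sharp} gives the characterization and the lower bounds. Section~\ref{app} contains the applications.

We use the following notation. Let $Q=[0,1]^n$, let $\vol$ be Lebesgue measure, and let $X$ be uniform on $Q$. The number of nonzero entries of $v$ is $\|v\|_0$. The $l_1$ distance from $v$ to the nearest vector with at most $s$ nonzero entries is $\sigma_s(v)$. For $S\subseteq[n]=\{1,\dots,n\}$, put
\[
\omega_S(f)=\max\{|f(x)-f(y)|:\ x,y\in Q,\ x_S=y_S\}.
\]
The best uniform approximation of $f$ by a function of $x_S$ has error $\omega_S(f)/2$. We write $J_f(\eps)$ for the least $|S|$ for which this error is at most $\eps$.

\section{Uniform Dimension Reduction: Combining Sparse Moves and Volume Comparison}

\subsection{Sparse Moves}\label{moves}

We count the large partial derivatives in full and the small ones fractionally.

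\begin{defi}[Effective sparsity and dimension]
For $f\in C^1(Q)$ and $\lambda,\tau>0$, let
\[
k_f(\lambda)=\max_{x\in Q}\sum_{i=1}^n\min\Big\{1,\frac{|\partial_if(x)|}{\lambda}\Big\},
\qquad
D_f(\tau)=\sum_{j\ge0}k_f(2^j\tau).
\]
\end{defi}

Both quantities are subadditive in $f$. They are unchanged if we negate $f$, relabel its variables or add unused ones. Let $\varphi(u)=\sum_{j\ge0}\min\{1,2^{-j}u\}$. Summing the series gives
\begin{equation}\label{phi}
\varphi(u)=2u\quad(0\le u\le1),\qquad \log_2u\le\varphi(u)\le2+\log_2u\quad(u\ge1).
\end{equation}
Let $M_f=\max_Q\|\nabla f\|_1$, which is the Lipschitz constant of $f$ for $\|\cdot\|_\infty$. We have $\min\{1,M_f/\lambda\}\le k_f(\lambda)\le M_f/\lambda$. Hence $D_f(\tau)$ is finite, and
\begin{equation}\label{lip}
M_f\le\tau\,2^{D_f(\tau)}.
\end{equation}

The next lemma replaces a move from $y$ to $x$ by a sparse move that gains almost as much.

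\begin{lemma}\label{sparsemove}
Let $f\in C^1(Q)$, $\lambda,r>0$, and $x,y\in Q$ with $\|x-y\|_\infty\le r$. There is a point $z$, with each $z_i$ between $x_i$ and $y_i$, such that
\[
\|z-y\|_0\le k_f(\lambda)\qquad\text{and}\qquad f(z)\ge f(x)-r\lambda\,k_f(\lambda).
\]
\end{lemma}

\begin{proof}
Fix $\kappa>k_f(\lambda)$. Let $(z,t)$ maximize
\[
\Phi(z,t)=f(z)-\lambda\kappa t-\lambda\sum_{i=1}^n\big(|z_i-y_i|-t\big)_+
\]
over $t\in[0,r]$ and $z$ in the closed box spanned by $x$ and $y$. Then
\[
f(z)\ge\Phi(z,t)\ge\Phi(x,r)=f(x)-r\lambda\kappa.
\]
Let $P=\{i:|z_i-y_i|>t\}$. For $i\in P$, moving $z_i$ towards $y_i$ lowers the penalty at rate $\lambda$. By maximality, $|\partial_if(z)|\ge\lambda$ for $i\in P$. In particular $|P|\le k_f(\lambda)$.

Suppose that $t>0$. Split the indices with $|z_i-y_i|=t$ into the set $E$ on which $|\partial_if(z)|<\lambda$ and the remaining set $E'$. For small $\rho>0$, decrease $t$ by $\rho$ and move each $z_i$, $i\in E$, a distance $\rho$ towards $y_i$. In the sum defining $\Phi$, the terms in $P\cup E'$ grow by $\rho$ and the others stay zero. So $\Phi$ increases by at least
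\[
\lambda\rho\Big(\kappa-|P|-|E'|-\sum_{i\in E}\frac{|\partial_if(z)|}{\lambda}\Big)-o(\rho)
\ \ge\ \lambda\rho\big(\kappa-k_f(\lambda)\big)-o(\rho).
\]
This is positive for small $\rho$, a contradiction. Thus $t=0$, and $\|z-y\|_0=|P|\le k_f(\lambda)$. The points of the box that satisfy this bound form a compact set, so we may let $\kappa\downarrow k_f(\lambda)$.
\end{proof}

\begin{remark}
The gradient is examined at a single point, chosen by the maximization. A bound valid only almost everywhere would not do. For $f=\min_ix_i$ and $y=0$, the function cannot be increased without changing all $n$ coordinates.
\end{remark}

\subsection{Volume Comparison}\label{volume}

For compact $A\subseteq Q$, $r>0$ and real $k\ge0$, define
\begin{align*}
A^{r}&=\{y\in Q:\ \|y-z\|_\infty\le r\text{ for some }z\in A\},\\
A^{r,k}&=\{y\in Q:\ \|y-z\|_\infty\le r\text{ and }\|y-z\|_0\le k\text{ for some }z\in A\}.
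\end{align*}
A union bound over the supports of $y-z$ would cost a factor of order $n^k$. The following comparison has no dependence on $n$.

\begin{lemma}\label{compare}
$\vol(A^{r/2})\ge2^{-k}\vol(A^{r,k})$.
\end{lemma}

\begin{proof}
First let $n=1$, and let $E\subseteq[0,1]$ be compact and nonempty. A component of $[0,1]\setminus E$ of length $\ell$ contributes $\min\{\ell,2r\}$ to $\vol(E^r)-\vol(E)$, or $\min\{\ell,r\}$ if it contains $0$ or $1$. These are concave functions of $r$ vanishing at $0$. Therefore
\begin{equation}\label{concave}
\vol(E^{r/2})\ge\tfrac12\vol(E)+\tfrac12\vol(E^r),
\end{equation}
which also holds for empty $E$. For a bounded upper semicontinuous $u\ge0$, put
\[
B^ru(y)=\max_{|z-y|\le r}u(z),\qquad Hu=\max\{u,\tfrac12B^ru\}.
\]
We have $\{B^ru\ge t\}=\{u\ge t\}^r$, and $Hu\le\frac12(u+B^ru)$ because $B^ru\ge u\ge0$. Integrating \eqref{concave} over the level sets of $u$ gives
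\begin{equation}\label{oned}
\int_0^1Hu\ \le\ \int_0^1B^{r/2}u .
\end{equation}

For general $n$, let $H_i$ and $B_i$ denote $H$ and $B^{r/2}$ acting on coordinate $i$. Each takes a maximum over that coordinate with nonnegative weights, so operators on different coordinates commute. They also preserve upper semicontinuity. By \eqref{oned} and Fubini's theorem we can replace $H_i$ by $B_i$ one coordinate at a time:
\[
\int_QH_1\cdots H_n\mathbf 1_A\ \le\ \int_QB_1\cdots B_n\mathbf 1_A=\vol(A^{r/2}).
\]
At $y\in A^r$, the integrand on the left equals $\max\{2^{-\|y-z\|_0}:z\in A,\ \|y-z\|_\infty\le r\}$. This is at least $2^{-k}$ on $A^{r,k}$.
\end{proof}

\subsection{Main result}\label{main}

Let $X^{(i)}$ be $X$ with its $i$th coordinate resampled independently. The influence of coordinate $i$ is $I_i(f)=\E|f(X)-f(X^{(i)})|$. A point $t\in[0,1]$ lies between two independent uniform variables with probability $2t(1-t)\le\frac12$. Hence
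\begin{equation}\label{inf}
I_i(f)\le\tfrac12\,\E|\partial_if(X)|.
\end{equation}

\begin{theorem}\label{mainthm}
Let $f\in C^1([0,1]^n)$, and let $\tau,D>0$ satisfy $D_f(\tau)\le D$.
\begin{enumerate}
\item[(a)] The set $\{x: f(x)\ge\max f-\tau D\}$ has volume at least $2^{-D}$.
\item[(b)] The set $S_0=\{i:I_i(f)\ge\tau4^{-D}\}$ has at most $8^D$ elements, and $\omega_S(f)\le4\tau D$ for every $S\supseteq S_0$.
\end{enumerate}
In particular, $f$ is uniformly within $2\tau D$ of a function of at most $8^D$ variables.
\end{theorem}

\begin{proof}
(a) Put $r_j=2^{-j}$, $k_j=k_f(2^j\tau)$ and
\[
A_j=\Big\{x\in Q:\ f(x)\ge\max f-\tau\sum_{l<j}k_l\Big\}.
\]
Let $y\in A_j^{r_j}$, and choose $x\in A_j$ with $\|x-y\|_\infty\le r_j$. Apply Lemma~\ref{sparsemove} with $r=r_j$ and $\lambda=2^j\tau$. It gives a point $z$ with
\[
\|z-y\|_\infty\le r_j,\qquad \|z-y\|_0\le k_j,\qquad f(z)\ge f(x)-\tau k_j.
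\]
Thus $A_j^{r_j}\subseteq A_{j+1}^{r_j,k_j}$, and Lemma~\ref{compare} yields
\[
\vol\big(A_{j+1}^{r_{j+1}}\big)\ge2^{-k_j}\vol\big(A_j^{r_j}\big).
\]
Since $A_0$ is nonempty, $A_0^{r_0}=Q$. The set $A=\{f\ge\max f-\tau D\}$ contains every $A_j$, so $\vol(A^{r_j})\ge2^{-D}$ for all $j$. As $A$ is closed, the sets $A^{r_j}$ decrease to $A$. This proves (a).

(b) By \eqref{lip} and \eqref{inf}, $\sum_iI_i(f)\le\tau2^D$. Hence $|S_0|\le8^D$.

Suppose that $x$ and $y$ agree on $S_0$ and that $f(x)-f(y)>4\tau D$. Apply Lemma~\ref{sparsemove} with $r=1$ and $\lambda=\tau$, and note that $k_f(\tau)\le D$. We obtain a point $z$ with $f(z)-f(y)>3\tau D$. It differs from $y$ on a nonempty set $T$ with $|T|\le D$ and $T\cap S_0=\emptyset$. Define $h$ on $[0,1]^{2n}$ by
\[
h(u,v)=f(v_T,u_{T^c})-f(u).
\]
Then $\max h\ge h(y,z)>3\tau D$, and $D_h(\tau)\le2D$ by subadditivity. By part (a) applied to $h$, we have $h>\tau D$ on a set of volume at least $4^{-D}$. On the other hand, we can pass from $u$ to $(v_T,u_{T^c})$ by resampling the coordinates of $T$ one at a time. Therefore
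\[
\tau D\,4^{-D}\le\int|h|\le\sum_{i\in T}I_i(f)<|T|\,\tau4^{-D}\le\tau D\,4^{-D},
\]
a contradiction.
\end{proof}

\begin{remark}
Part (a) is sharp up to constants for every linear function and every $\tau$. Let $f(x)=\sum_ia_ix_i$, $u_i=|a_i|/\tau$ and $D=D_f(\tau)=\sum_i\varphi(u_i)$. By \eqref{phi}, $\varphi(u)\le2\log_2(1+u)$. Also $\int_0^1e^{-ut}\,dt\le(1+u/2)^{-1}\le(1+u)^{-1/2}$. Markov's inequality for $e^{(f-\max f)/\tau}$ gives
\[
\vol\{f\ge\max f-\tau D/12\}\le e^{D/12}\,2^{-D/4}\le2^{-D/8}.
\]
\end{remark}

\begin{remark}
If $\nabla f$ is also $\Lambda$-Lipschitz in the Euclidean norm, then $S$ is an approximate support for all the gradients at once. With $\omega=\omega_S(f)$,
\[
\|(\nabla f(x))_{S^c}\|_2\le\sqrt2\,\max\{\sqrt{2\Lambda\omega},\,4\omega\}\qquad(x\in Q).
\]
Indeed, $(\nabla f(x))_{S^c}$ splits into two vectors $w$ with disjoint supports, such that from $x$ one can travel a distance $\frac12$ inside $Q$ along $w$ or along $-w$. Thus $t\|w\|_2-\Lambda t^2/2\le\omega$ for $0\le t\le\frac12$, and it remains to optimize over $t$.
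\end{remark}

\subsection{Characterization and sharp bounds}\label{sharp}

Consider the following two classes of functions in $C^1(Q)$.

For an integer $s\ge1$ and $0<\eta\le M$, let $\cC(s,\eta,M)$ consist of those $f$ with $\|\nabla f(x)\|_1\le M$ and $\sigma_s(\nabla f(x))\le\eta$ for all $x$. For such $f$,
\begin{equation}\label{kC}
k_f(\lambda)\le\min\{s,M/\lambda\}+\eta/\lambda.
\end{equation}
Put $L=\log_2(2M/\eta)\ge1$ and $\tau=\eta/(sL)$. Then \eqref{phi} gives
\begin{equation}\label{DC}
D_f(\tau)\le s\,\varphi(ML/\eta)+2sL\le5sL=:D,\qquad\text{and}\quad\tau D=5\eta.
\end{equation}

For $0<p<1$, let $\cP_p$ consist of those $f$ for which the $i$th largest entry of $\nabla f(x)$ in absolute value is at most $i^{-1/p}$, for all $i$ and $x$. This class contains every $f$ with $\|\nabla f\|_p\le1$. It also contains every $f$ with $\|\nabla f\|_2\le1$ whose gradients are compressible in the sense of \cite{ZORO}. Here
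\[
k_f(\lambda)\le\int_0^\infty\min\{1,t^{-1/p}/\lambda\}\,dt=\frac{\lambda^{-p}}{1-p}.
\]
Let $b_p=[(1-p)(1-2^{-p})]^{-1}$. Given $\eps>0$, put $\tau=(\eps/b_p)^{1/(1-p)}$. Then
\begin{equation}\label{DP}
D_f(\tau)\le b_p\tau^{-p}=b_p^{1/(1-p)}\eps^{-p/(1-p)}=:D,\qquad\text{and}\quad\tau D=\eps.
\end{equation}

\begin{theorem}\label{char}
For each $n$ let $K_n\subseteq\R^n$, and suppose that the $l_1$ norms of all vectors in these sets have a common bound. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\eps>0$, $J_f(\eps)$ is bounded over all $n$ and all $f\in C^1([0,1]^n)$ whose gradient takes values in $K_n$.
\item[(ii)] The same holds for linear $f$.
\item[(iii)] $\sup_n\sup_{v\in K_n}\sigma_s(v)\to0$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). For $f(x)=\langle v,x\rangle$ we have $\omega_S(f)=\|v_{S^c}\|_1$, so $J_f(\eps)\le s$ exactly when $\sigma_s(v)\le2\eps$. Thus (ii) implies (iii). Under (iii), all the functions in (i) lie in $\cC(s,\eps/10,M)$ for some $s$ and $M$ independent of $n$. Now apply Theorem~\ref{mainthm} with \eqref{DC}.
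\end{proof}

\begin{theorem}\label{rates}
In the following, the suprema are also taken over all dimensions $n$.
\begin{enumerate}
\item[(a)] For $0<p<1$ there are $c_p,C_p>0$ such that, for all sufficiently small $\eps$,
\[
\exp\big(c_p\,\eps^{-p/(1-p)}\big)\le\sup_{f\in\cP_p}J_f(\eps)\le\exp\big(C_p\,\eps^{-p/(1-p)}\big).
\]
\item[(b)] For $s\ge2$ and $M\ge240\eta$,
\[
\Big\lfloor\frac{M}{120\eta}\Big\rfloor^{\lfloor s/2\rfloor}\le\sup_{f\in\cC(s,\eta,M)}J_f(10\eta)\le\Big(\frac{2M}{\eta}\Big)^{15s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{mainthm} with \eqref{DP} and \eqref{DC}.

For the lower bounds we smooth the address function of Boolean complexity (see \cite{NS}). On $\R^m$, mollify $\min\{1,3(\frac5{12}-\|u\|_\infty)_+\}$ at a radius below $\frac1{12}$. The result is a smooth $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^m$, with $\psi(0)=1$ and $\|\nabla\psi\|_1\le3$. Divide $[0,1]^m$ into $q^m$ equal cubes with centers $c_\ell$, and put
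\begin{equation}\label{bumps}
\psi_\ell(u)=\psi\big(q(u-c_\ell)\big).
\end{equation}
These functions have disjoint supports, and $\|\nabla\psi_\ell\|_1\le3q$. Give each cube its own block $v_\ell\in[0,1]^m$ of further variables, and let
\[
f(u,v)=3\eps\sum_\ell\psi_\ell(u)\cdot\frac1m\sum_{i=1}^mv_{\ell,i}.
\]
At each point, $\nabla f$ has at most $2m$ nonzero entries and $l_1$ norm at most $12q\eps$. At $u=c_\ell$, changing only the block $v_\ell$ can change $f$ by $3\eps$. So any $S$ with $\omega_S(f)\le2\eps$ meets every block, and $J_f(\eps)\ge q^m$.

For (a), take $q=2$ and
\begin{equation}\label{m}
m=\big\lfloor\tfrac12(24\eps)^{-p/(1-p)}\big\rfloor.
\end{equation}
H\"older's inequality gives $\|\nabla f\|_p\le(2m)^{1/p-1}\cdot24\eps\le1$. For (b), take $\eps=10\eta$, $m=\lfloor s/2\rfloor$ and $q=\lfloor M/(120\eta)\rfloor$.
\end{proof}

The restriction $p<1$ cannot be dropped. The function $f(x)=\frac1n\sum_ix_i$ has $\|\nabla f\|_1=1$ and $J_f(\eps)\ge(1-2\eps)n$.

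\section{Applications}\label{app}

We now return to the two problems considered in \cite{BDS}, and obtain guarantees that hold on the whole domain. We then show that $f$ itself can be recovered.

\subsection{Manifold Learning: Estimating the relevant coordinates}

The expected gradient outer product matrix $G=\E[\nabla f(X)\nabla f(X)^T]$ is a standard tool for dimension reduction \cite{Trivedi,BDS}. The usual guarantee bounds the mean square error of the reduced model by the sum of the discarded eigenvalues \cite{CDW}. By \eqref{inf}, $G_{ii}\ge4I_i(f)^2$. So under the hypothesis of Theorem~\ref{mainthm},
\[
G_{ii}<4\tau^216^{-D}\ \text{ for all }i\notin S\qquad\Longrightarrow\qquad\omega_S(f)\le4\tau D.
\]
Thus the largest discarded diagonal entry controls the worst-case error, however many entries are discarded.

A suitable $S$ can be found by Spall's simultaneous perturbation (SP). Extend $f$ to $\R^n$ by clipping each coordinate to $[0,1]$. The extension is still $M_f$-Lipschitz for $\|\cdot\|_\infty$. Suppose that an evaluation at $x$ returns $Y(x)=f(x)+\xi$. The errors $\xi$ have mean zero, satisfy $|\xi|\le\nu$, and are independent of each other and of the query points.

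\begin{algorithm}[H]
\caption{Selection of coordinates with SP}\label{alg}
{\bf Initialization:} $\delta=8^{-D}/4$ and $\gamma=\tau^216^{-D}$.
\begin{itemize}
\item For $l=1,\dots,N$, draw $X_l\in Q$ and $\Delta_l,\Delta_l'\in\{-1,1\}^n$, all uniform and independent.
\item Put $\hat g_l=\dfrac{Y(X_l+\delta\Delta_l)-Y(X_l-\delta\Delta_l)}{2\delta}\,\Delta_l$, and define $\hat g_l'$ in the same way from $\Delta_l'$.
\item Put $\widehat G_{ii}=\frac1N\sum_l\hat g_{l,i}\,\hat g'_{l,i}$ for $i\in[n]$.
\end{itemize}
{\bf Output:} $\widehat S=\{i:\widehat G_{ii}\ge2\gamma/3\}$.
\end{algorithm}

\begin{theorem}\label{select}
Let $f,\tau,D$ be as in Theorem~\ref{mainthm}, let $0<\alpha<1$, and let
\[
N\ge4608\cdot2^{20D}(1+\nu/\tau)^4\ln(2n/\alpha).
\]
Algorithm~\ref{alg} uses $4N$ evaluations and $O(nN)$ arithmetic operations. With probability at least $1-\alpha$, its output satisfies $|\widehat S|\le3\cdot64^D$ and $\omega_{\widehat S}(f)\le4\tau D$.
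\end{theorem}

\begin{proof}
Let $g(x)=\delta^{-1}\E_\Delta[(f(x+\delta\Delta)-f(x))\Delta]$ and $\Gamma_i=\E\,g_i(X)^2$. Given $X_l$, the vectors $\hat g_l$ and $\hat g_l'$ are independent with mean $g(X_l)$. Hence $\E\widehat G_{ii}=\Gamma_i$. Bessel's inequality for the orthonormal system $(\Delta_i)$, together with \eqref{lip}, gives
\begin{equation}\label{trace}
\sum_i\Gamma_i\le M_f^2\le\tau^24^D.
\end{equation}

Let $f_i(x)=\E f(x+\delta\widetilde\Delta)$, where $\widetilde\Delta$ is $\Delta$ with its $i$th entry replaced by an independent uniform variable on $[-1,1]$. Then $\partial_if_i=g_i$ and $|f_i-f|\le M_f\delta\le\tau4^{-D}/4$. Applying \eqref{inf} to $f_i$, we get
\[
I_i(f)\le\tfrac12\E|g_i(X)|+\tfrac12\tau4^{-D}.
\]
So for $i\in S_0$ we have $\E|g_i(X)|\ge\tau4^{-D}$, and therefore $\Gamma_i\ge\gamma$.

The entries of $\hat g_l$ and $\hat g_l'$ are bounded by $M_f+\nu/\delta\le B:=4\cdot8^D(\tau+\nu)$. By Hoeffding's inequality,
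\[
P\Big(\max_i|\widehat G_{ii}-\Gamma_i|\ge\gamma/3\Big)\le2n\exp\Big(-\frac{N\gamma^2}{18B^4}\Big)\le\alpha.
\]
Outside this event, $S_0\subseteq\widehat S\subseteq\{i:\Gamma_i\ge\gamma/3\}$. The claims follow from Theorem~\ref{mainthm} and \eqref{trace}.
\end{proof}

After this one computation, the coordinates outside $\widehat S$ can be fixed at arbitrary values. This changes $f$ by at most $4\tau D$ at every point.

\subsection{Optimization}

Bergstra and Bengio \cite{BB} observed that random search does well when a fixed small set of variables matters. Theorem~\ref{mainthm} shows that compressibility of the gradient is enough. On $\cP_p$, no method improves on random search by more than a constant factor in the exponent.

\begin{theorem}\label{opt}
Let $f,\tau,D$ be as in Theorem~\ref{mainthm}, and let $X_1,\dots,X_N$ be independent and uniform on $Q$, with $N\ge2^D\ln(1/\alpha)$. With probability at least $1-\alpha$,
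\[
\min_lf(X_l)\le\min_Qf+\tau D.
\]
In particular, for small $\eps$, an $\eps$-approximate global minimizer of any $f\in\cP_p$ is found with probability $2/3$ from $\exp(C_p\eps^{-p/(1-p)})$ exact evaluations, whatever the value of $n$. Conversely, if $n\ge\eps^{-p/(1-p)}$, every adaptive randomized algorithm with this guarantee needs $\exp(c_p\eps^{-p/(1-p)})$ queries, even if each query also returns the exact gradient.
\end{theorem}

\begin{proof}
By Theorem~\ref{mainthm}(a) applied to $-f$, the failure probability is at most $(1-2^{-D})^N\le\alpha$. For $\cP_p$, use \eqref{DP}.

For the converse, take $q=2$ and $m$ as in \eqref{m}. The $2^m$ functions $-3\eps\psi_\ell$ of the first $m$ variables belong to $\cP_p$. Fix the random choices of an algorithm that makes at most $N$ queries, and answer each query with value zero and gradient zero. Its queries and its output meet the supports of at most $N+1$ of these functions. On each of the others it runs in the same way and has error $3\eps$. Averaging over $\ell$ and the random choices gives $(N+1)2^{-m}\ge2/3$.
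\end{proof}

Under the weaker condition $\|\nabla f\|_1\le1$, the same argument with $m=n$ and $\eps\le1/18$ shows that $\frac23\,2^n-1$ queries are needed.

\subsection{Recovery from random samples}

Placing a grid on the $8^D$ selected variables would take a number of evaluations that is doubly exponential in $D$. A singly exponential number is enough, and one set of random points serves for the whole class.

\begin{theorem}\label{recover}
Let $q=\lceil2M/\eta\rceil$, and let $X_1,\dots,X_N$ be independent and uniform on $Q$, with $N\ge2q^{42s}\ln(2n/\alpha)$. With probability at least $1-\alpha$, simultaneously for all $f,f'\in\cC(s,\eta,M)$,
\begin{equation}\label{disc}
\max_Q\,(f-f')\le\max_l\,(f-f')(X_l)+42\eta.
\end{equation}
Consequently, suppose that the values $f(X_l)$ are observed with arbitrary errors of size at most $\nu$. Then any member of the class that fits the observations within $\nu$ is uniformly within $42\eta+2\nu$ of $f$.
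\end{theorem}

We first bound the metric entropy of the class. Gopalan et al.\ \cite{GNSTW} showed that a Boolean function of low sensitivity is determined by its values on a small Hamming ball. Lemma~\ref{sparsemove} gives an approximate version of this here. We then compress the values on the ball by means of Parseval's identity.

\begin{lemma}\label{entropy}
The set $\cC_0=\{f\in\cC(s,\eta,M):f(0)=0\}$ contains an $8\eta$-net $\mathcal N$ for the supremum norm with $\ln|\mathcal N|\le q^{32s}\ln(2n)$.
\end{lemma}

\begin{proof}
Put $k=4s$. For $f,f'\in\cC_0$, \eqref{kC} gives $k_{f-f'}(\eta/s)\le k$. Applying Lemma~\ref{sparsemove} to $\pm(f-f')$, we get for every $y\in Q$
\begin{equation}\label{ball}
\max_Q|f-f'|\le\max_{\|z-y\|_0\le k}|f(z)-f'(z)|+4\eta.
\end{equation}

\emph{Smoothing.} Let $W=\{(l-\frac12)/q:1\le l\le q\}$, with the uniform measure. Let $P$ be the random walk on $W$ that moves to each existing neighbor with probability $\frac14$ and otherwise stays put. Its eigenfunctions are $\cos(\pi jx)$, $0\le j<q$, with eigenvalues $\cos^2(\pi j/2q)$. For $j\ge1$ these lie in $[0,1-q^{-2}]$. For $f\in\cC_0$, define $g=P^{\otimes n}f$ on $W^n$. Then $|f|\le M$ and $|g-f|\le M/q\le\eta/2$. In the orthonormal product eigenbasis $\chi_a(y)=\prod_i\chi_{a_i}(y_i)$, the coefficients satisfy
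\[
|\hat g(a)|\le(1-q^{-2})^{\|a\|_0}|\hat f(a)|.
\]

\emph{Mixed differences.} For $y\in W^n$, $T\subseteq[n]$ and $w\in W^T$, let
\[
c_T(y,w)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(w_U,y_{U^c}),
\qquad\text{so that}\qquad
g(w,y_{T^c})=\sum_{U\subseteq T}c_U(y,w_U).
\]
The map $g\mapsto c_T$ sends $\chi_a$ to $\prod_{i\in T}(\chi_{a_i}(w_i)-\chi_{a_i}(y_i))\prod_{i\notin T}\chi_{a_i}(y_i)$. This vanishes unless $T\subseteq\operatorname{supp}a$. The remaining images are orthogonal, with squared norm $2^{|T|}$. Since $(1+2t)(1-t)^2\le1$ on $[0,1]$,
\[
\sum_Tq^{-2|T|}\,\E_{y,w}\,c_T(y,w)^2=\sum_a(1+2q^{-2})^{\|a\|_0}\,\hat g(a)^2\le\sum_a\hat f(a)^2\le M^2.
\]
By Markov's inequality, at least half of all $y\in W^n$ satisfy
\begin{equation}\label{good}
\sum_{|T|\le k}\ \sum_{w\in W^T}c_T(y,w)^2\le2q^{3k}M^2.
\end{equation}

\emph{Counting.} Let $\mathcal N\subseteq\cC_0$ be a finite set with pairwise distances greater than $8\eta$. By averaging, one $y$ satisfies \eqref{good} for at least half of its members. Encode each of these members by the numbers $2^kc_T(y,w)/\eta$, for $|T|\le k$ and $w\in W^T$, rounded towards zero to integers.

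Suppose that $f$ and $f'$ have the same code. Then their mixed differences of order at most $k$ at $y$ differ by at most $2^{1-k}\eta$. Hence $|g-g'|\le2\eta$ and $|f-f'|\le3\eta$ at all grid points $z$ with $\|z-y\|_0\le k$. Rounding to the grid shows that $|f-f'|\le4\eta$ at all $z\in Q$ with $\|z-y\|_0\le k$. By \eqref{ball}, their distance is at most $8\eta$, so $f=f'$.

A code is an integer vector of length at most $(2nq)^k$. Its $l_1$ norm is at most its squared $l_2$ norm, which by \eqref{good} is at most $2\cdot4^kq^{3k}M^2/\eta^2\le q^{6k}$. It is thus a sum of $q^{6k}$ vectors, each zero or a signed unit coordinate vector. Using $q\ge2$ and $k\ge4$,
\[
\ln|\mathcal N|\le\ln2+q^{6k}\ln\big(2(2nq)^k+1\big)\le q^{8k}\ln(2n).
\]
A maximal such set $\mathcal N$ is the required net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recover}]
Let $h$ be a difference of two members of $\mathcal N$. With $\tau$ and $L$ as in \eqref{DC}, we have $D_h(\tau)\le10sL$. By Theorem~\ref{mainthm}(a), the set $\{h\ge\max h-10\eta\}$ has volume at least $q^{-10s}$. The sample meets all these sets, except with probability at most $|\mathcal N|^2\exp(-Nq^{-10s})\le\alpha$.

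Adding constants does not affect \eqref{disc}, so we may assume $f,f'\in\cC_0$. Choose $h$ as above within $16\eta$ of $f-f'$. For some $l$,
\[
\max(f-f')\le\max h+16\eta\le h(X_l)+26\eta\le(f-f')(X_l)+42\eta.
\]
The last assertion follows by applying \eqref{disc} in both orders.
\end{proof}

\begin{remark}
Let $M\ge258\eta$ and $n\ge s$. Any $N$ points that satisfy \eqref{disc} must obey both
\[
N\ge\lfloor M/(129\eta)\rfloor^s\qquad\text{and}\qquad N\ge\ln n/\ln q.
\]
For the first bound, the points must meet the support of each function $43\eta\,\psi_\ell$ from \eqref{bumps}, in $s$ variables with $\lfloor M/(129\eta)\rfloor$ cubes per side. For the second, if $n>q^N$ then two coordinates $i\ne j$ agree within $1/q$ at all the points, and $f=Mx_i$, $f'=Mx_j$ violate \eqref{disc}.
\end{remark}

\section{Concluding remarks}

We have shown that a continuous gradient which is compressible at every point cannot move freely among the coordinates. At any fixed accuracy, a bounded set of variables describes the function on the whole cube, and the diagonal of the gradient outer product matrix identifies such a set. The assumption that makes a single gradient cheap to estimate therefore also removes the curse of dimensionality from global optimization and from uniform recovery. The cost is exponential in the effective dimension, and the lower bounds show that this cannot be avoided. We have not optimized the numerical constants.

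Two points remain open. First, $\cP_p$ is contained in $\cC(s,\eta,(1-p)^{-1})$ with $s=O_p(\eta^{-p/(1-p)})$. Theorem~\ref{recover} therefore recovers its members to accuracy $\eps$ from $\exp(O_p(\eps^{-p/(1-p)}\ln(1/\eps)))\ln(2n)$ samples. We do not know whether the factor $\ln(1/\eps)$, which is absent from Theorems~\ref{rates} and~\ref{opt}, is needed here. Second, Theorem~\ref{recover} bounds only the number of samples. It does not give an efficient way to find a function in the class that fits them.

\begin{thebibliography}{99}\small

\bibitem{Austin} T. Austin, On the failure of concentration for the $\ell_\infty$-ball, \emph{Israel J. Math.} 211 (2016). arXiv:1309.3315.

\bibitem{BEFKS} I. Benjamini, D. Ellis, E. Friedgut, N. Keller and A. Sen, Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori. arXiv:1311.6958.

\bibitem{BB} J. Bergstra and Y. Bengio, Random search for hyper-parameter optimization, \emph{J. Mach. Learn. Res.} 13 (2012).

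\bibitem{BDS} V. S. Borkar, V. R. Dwaracherla and N. Sahasrabudhe, Gradient estimation with simultaneous perturbation and compressive sensing. arXiv:1511.08768.

\bibitem{Bouyrie} R. Bouyrie, An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

\bibitem{ZORO} H. Cai, D. McKenzie, W. Yin and Z. Zhang, Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling, \emph{SIAM J. Optim.} 32 (2022). arXiv:2003.13001.

\bibitem{Cartis} C. Cartis, X. Liang, E. Massart and A. Otemissov, Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.

\bibitem{CDW} P. G. Constantine, E. Dow and Q. Wang, Active subspace methods in theory and practice: applications to kriging surfaces, \emph{SIAM J. Sci. Comput.} 36 (2014).

\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations, \emph{Trans. Amer. Math. Soc.} 277 (1983).

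\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk, Approximation of functions of few variables in high dimensions, \emph{Constr. Approx.} 33 (2011).

\bibitem{Friedgut} E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, \emph{Combinatorica} 18 (1998).

\bibitem{GNSTW} P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar and A. Wigderson, Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions, \emph{Proc. ITCS} (2016).

\bibitem{Hajek} P. H\'ajek, Smooth functions on $c_0$, \emph{Israel J. Math.} 104 (1998).

\bibitem{NS} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, \emph{Comput. Complexity} 4 (1994).

\bibitem{GraCe} R. Qiu and H. Tong, Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization, \emph{Proc. ICML} (2024). arXiv:2405.16805.

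\bibitem{Simon} H.-U. Simon, A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions, \emph{Proc. FCT} (1983).

\bibitem{Spall} J. C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, \emph{IEEE Trans. Automat. Control} 37 (1992).

\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem{Trivedi} S. Trivedi, J. Wang, S. Kpotufe and G. Shakhnarovich, A consistent estimator of the expected gradient outerproduct, \emph{Proc. UAI} (2014).

\bibitem{Wang} Y. Wang, S. S. Du, S. Balakrishnan and A. Singh, Stochastic zeroth-order optimization in high dimensions, \emph{Proc. AISTATS} (2018). arXiv:1710.10551.

\end{thebibliography}

\end{document}
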